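\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Number of Posterior Samples Needed to Reconstruct Training Data}
\author{Claude}
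\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Wynne2025} showed that the population objective of the score matching attack on a Bayesian posterior is half a squared maximum mean discrepancy between the true and the reconstructed data. An adversary, however, holds only $T$ posterior samples. This paper proves that the identity holds for the objective computed from those samples, uniformly over reconstructions, up to a small relative error and a remainder of order $1/T$ times logarithms. It then determines how many samples reconstruction needs in Bayesian logistic regression and related models, with $d$ features and $N$ random training points. For $N=d^{\alpha}$ the answer is $d^{1+o(1)}$ if $\alpha\le1$, and $d^{1+(\alpha-1)(\lfloor\alpha\rfloor+2)+o(1)}$ if $\alpha>1$ is not an integer. Above this threshold, penalised score matching recovers almost all training inputs up to sign. Below it, no attack achieves non-vanishing average correlation with them.
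\end{abstract}

\section{Introduction}\label{sec:intro}
A Bayesian analysis is often published as a likelihood, a prior and a file of posterior samples. \citet{Wynne2025} observed that such a release invites a data reconstruction attack, in which weighted pseudo-data are fitted to the samples by score matching. The main theorem of that paper identifies the Fisher divergence behind the attack with a maximum mean discrepancy (MMD) between the training data and the pseudo-data. The kernel of this MMD describes which features of the data are exposed.

The theorem concerns an expectation over the whole posterior, so it describes an adversary with infinitely many samples. It does not say how small the MMD can be made from a finite file, whether a small MMD reveals individual records, or whether another attack would do better. The same paper poses the trade-off between the number of features and the size of the training set as an open problem.

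Logistic regression shows why the size of the file matters. With $d$ features, a training set of $N$ points consists of $Nd$ numbers. For large $N$ the posterior is nearly Gaussian, and a Gaussian is specified by about $d^2$ numbers. So when $N\gg d$, the individual records can only be read from faint departures from Gaussianity. The infinite-sample theory treats these departures as fully visible. How many samples does it take to see them?

This paper answers that question through the following contributions.
\begin{itemize}
\item A finite-sample version of the MMD identity for analytic likelihoods, which holds simultaneously for all candidate reconstructions. Its remainder cannot be improved by any power of the dimension.
\item A dimension-free inequality showing that the MMD, which is built from first derivatives of the log-likelihood, also controls the features given by every higher derivative.
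\item A guarantee that score matching with a weighted $\ell_1$ penalty recovers almost all training inputs of a generalised linear model, for training sets of any polynomial size.
\item A lower bound against all attacks which matches this guarantee up to logarithms. This settles the trade-off for these models, apart from logarithmic windows around $N=d^2,d^3,\dots$. Table \ref{tab:main} lists the first cases.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Training set size & $N\le d$ & $d\ll N\ll d^2$ & $d^2\ll N\ll d^3$ & $d^{r-2}\ll N\ll d^{r-1}$\\
\midrule
Posterior samples needed & $d$ & $N^3/d^2$ & $N^4/d^3$ & $N^r/d^{r-1}$\\
\bottomrule
\end{tabular}
\caption{The reconstruction threshold of Theorem \ref{thm:threshold}, up to powers of $\log d$, for $N\gg\log d$.}
\label{tab:main}
\end{table}

Section \ref{sec:goal} fixes the threat model. Section \ref{sec:general} treats general Bayesian models and proves the first two contributions. Section \ref{sec:glm} treats generalised linear models and proves the last two. Section \ref{sec:conclusion} discusses what remains open, and two lemmas are proved in the Appendix.

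\subsection{Existing Work}
The closest work is \citet{Wynne2025}, from which the threat model, the attack and the kernel are taken. To my knowledge, no finite-sample guarantee for that attack, and no matching bounds on the number of posterior samples needed for reconstruction, have been given.

For non-Bayesian models, attacks based on stationarity go back to \citet{Haim2022} and were analysed at infinite width by \citet{Loo2024}. \citet{Iurada2025} show, for $N=O(d)$, that the span of the training features in a random features model identifies training points once there are many more than $Nd$ parameters. \citet{Tansley2026a} give finite-width recovery guarantees, and \citet{Tansley2026b} prove identifiability for two-layer networks of width of order $Nd$ under anchored weight decay. These results rest on equations satisfied by the trained weights. Posterior samples satisfy no such equations, and their threshold turns out not to be a count of released numbers.

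Posterior sampling is differentially private under suitable conditions \citep{Wang2015,Dimitrakakis2017}, and differential privacy limits reconstruction by an adversary who knows all records but one \citep{Balle2022}. The adversary here knows none of the records, which permits a much larger lower bound.

The statistical efficiency of score matching was related to isoperimetry by \citet{Koehler2023}, and non-asymptotic bounds appear in \citet{Smedira2026} and \citet{Yakovlev2025}. The last of these controls derivatives of the score error by weighted interpolation inequalities, an idea also used below. The present setting needs a version for non-Gaussian posteriors that loses no power of the dimension, because $T$ may be far smaller than the number $Nd$ of unknowns.

Several other ingredients have precedents. Tensor decomposition was used to reconstruct data from gradients by \citet{WangLeeLei2023}. Apart from a few exceptions, generic symmetric tensors of order $r\ge3$ and subgeneric rank have unique decompositions \citep{Chiantini2017}, which suggests the breakpoints $N\approx d^{r-1}$ but gives no stability under noise. The $\ell_1$ penalty and the split into near and far atoms follow the super-resolution literature \citep{Candes2013}. The lower bound combines polynomial approximate sufficient statistics \citep{Huggins2017} with the covering bound on mutual information of \citet{Yang1999}.

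\subsection{Preliminaries}
\textbf{General notation:} The training set is $\bX=\{\bx_n\}_{n=1}^N$, with points in $\calX\subset\bbR^p$. A candidate reconstruction consists of pseudo-data $\bZ=\{\bz_m\}_{m=1}^M$ in $\calX$ and weights $w\in\bbR^M$. Their un-normalised measures are $P_\bX=\sum_n\delta_{\bx_n}$ and $P_{w,\bZ}=\sum_mw_m\delta_{\bz_m}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for tensors. Positive constants $c,C$ may change from line to line.

\textbf{Bayesian model notation:} The parameter is $\theta\in\bbR^d$ and $\nabla$ always acts on $\theta$. With prior $\pi_0$ and log-likelihood $\ell(\theta,\bx)$, the posterior is $\pi_\bX\propto\pi_0\exp\sum_n\ell(\cdot,\bx_n)$ and the pseudo-posterior is $\pi_{w,\bZ}\propto\pi_0\exp\sum_mw_m\ell(\cdot,\bz_m)$. Write $\pi=\pi_\bX$, $U=U_\bX=-\log\pi_\bX$ and
\[
f=f_{w,\bZ}=\sum_{m=1}^Mw_m\ell(\cdot,\bz_m)-\sum_{n=1}^N\ell(\cdot,\bx_n),\qquad \calA g=\Delta g-\ip{\nabla U}{\nabla g}.
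\]
For a tensor-valued function $V$ and samples $\theta_1,\dots,\theta_T$, put $\|V\|_\pi^2=\bbE_\pi\|V\|^2$ and $\|V\|_T^2=T^{-1}\sum_t\|V(\theta_t)\|^2$.

\textbf{Maximum mean discrepancy:} For $r\ge1$ define the kernel
\[
k_r(\bx,\bx')=\bbE_\pi\ip{\nabla^r\ell(\theta,\bx)}{\nabla^r\ell(\theta,\bx')}.
\]
An MMD is the distance between the integrals of the feature map under two measures, so
\[
\MMD_r:=\MMD_{k_r}(P_\bX,P_{w,\bZ})=\|\nabla^rf\|_\pi .
\]
In this notation, the theorem of \citet{Wynne2025} is
\begin{equation}\label{eq:wynne}
\mathrm{FD}(\pi_\bX,\pi_{w,\bZ}):=\tfrac12\|\nabla\log\pi_\bX-\nabla\log\pi_{w,\bZ}\|_\pi^2=\tfrac12\MMD_1^2 .
\end{equation}

\textbf{Standard inequalities:} The first fact below can be found in \citet{Bakry2014} and the other two in \citet{Boucheron2013}.
\begin{itemize}
\item[(F1)] Let $\mu\propto e^{-U}$ on an open convex set where $\nabla^2U\succeq\omega I$, with $\omega>0$. Then $\KL(\mu'\|\mu)\le(2\omega)^{-1}\bbE_{\mu'}\|\nabla\log(\mu'/\mu)\|^2$. Every $1$-Lipschitz $F$ has $\mathrm{Var}_\mu F\le1/\omega$ and $\mu(|F-\bbE_\mu F|>t)\le2e^{-\omega t^2/2}$.
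\item[(F2)] Let $\xi_i$ be i.i.d., let $\sigma_i$ be independent random signs, and let $\chi$ be $1$-Lipschitz. For any class of real functions $g$,
$\bbE\sup_g|\sum_i(\chi(g(\xi_i))-\bbE\chi(g(\xi_i)))|\le4\,\bbE\sup_g|\sum_i\sigma_ig(\xi_i)|$.
\item[(F3)] Let $Y_i$ be independent and centred, with $\sum_i\bbE|Y_i|^q\le q!\,vb^{q-2}/2$ for all integers $q\ge2$. Then $\bbP(|\sum_iY_i|>\sqrt{2vH}+bH)\le2e^{-H}$ for all $H>0$.
\end{itemize}

\section{Threat Model and Adversary Goal}\label{sec:goal}
This section states what the adversary knows and how success is measured.

\subsection{Threat Model}
The adversary knows the prior, the likelihood and the data space. No training record is known, and no sample from the data distribution is available.

\begin{assumption}
The adversary receives $T$ independent samples $\theta_1,\dots,\theta_T$ from $\pi_\bX$.
\end{assumption}

Computation is not restricted. As in \citet{Wynne2025}, an attack defined by an optimisation problem means a global minimiser of that problem.

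\subsection{Adversary Goal}
The first goal is that of \citet{Wynne2025}, namely to make $P_{w,\bZ}$ close to $P_\bX$ in MMD. The second and stronger goal is to find the individual inputs.

\begin{definition}\label{def:score}
Suppose $\bx_n=(x_n,y_n)$, where the input $x_n$ is a unit vector. The recovery score of a list of unit vectors $z_1,\dots,z_M$ is
\[
R=\frac1N\sum_{n=1}^N\rho_n,\qquad\rho_n=\max_{m\le M}|\ip{x_n}{z_m}|.
\]
\end{definition}

If $R\to1$, then all but a vanishing fraction of the inputs appear in the list, up to sign and a vanishing error. Repeating one correct guess does not help, since the average runs over the training set. The sign is ignored because in logistic regression the records $(x,y)$ and $(-x,-y)$ have the same likelihood.

\section{Recovering Training Data from Finitely Many Posterior Samples}\label{sec:general}
This section extends \eqref{eq:wynne} to the objective that the adversary can compute. The training set is fixed and arbitrary, and all constants are universal.

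\subsection{Recovering Training Data}
The score matching attack minimises the empirical objective of \citet{Hyvarinen2005},
\[
J_T(w,\bZ)=\frac1T\sum_{t=1}^T\Big(\Delta\log\pi_{w,\bZ}(\theta_t)+\tfrac12\|\nabla\log\pi_{w,\bZ}(\theta_t)\|^2\Big),
\]
over a class $\calC\subset\bbR^M\times\calX^M$. Let $J_T(\bX)$ be its value at the training set with unit weights. Since $\nabla\log\pi_{w,\bZ}=\nabla f-\nabla U$,
\begin{equation}\label{eq:split}
J_T(w,\bZ)-J_T(\bX)=\tfrac12\|\nabla f\|_T^2+\frac1T\sum_{t=1}^T\calA f(\theta_t).
\end{equation}
The first term is an empirical version of $\frac12\MMD_1^2$. The second is noise, which a flexible reconstruction can overfit.

\subsection{Characterisation of Reconstruction}
A simple model indicates the size of error to expect.

\begin{example}[Gaussian mean location]\label{ex:gauss}
Take $\pi_0=\mathcal N(0,I)$ and $\ell(\theta,\bx)=-\frac12\|\theta-\bx\|^2$, and use one pseudo-point $\bz$ of weight $N$. Then $\nabla f$ is the constant $g=N\bz-\sum_n\bx_n$. The right side of \eqref{eq:split} is $\frac12\|g\|^2-\ip g\xi$, where $\xi=T^{-1}\sum_t\nabla U(\theta_t)\sim\mathcal N(0,(N+1)I/T)$. The minimiser has $g=\xi$, so $\bbE\,\MMD_1^2=(N+1)d/T$.
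\end{example}

The error is the curvature of the posterior, times the number of unknowns, divided by $T$. The same law holds under the following conditions. In them $\Lambda$ is the curvature, $\kappa$ acts as a condition number, and $B$ is a crude bound that will enter the error only through its logarithm.

\begin{assumption}\label{ass:reg}
The function $U$ is $C^2$ and each $\ell(\cdot,\bx)$ is smooth. There are $B\ge4$, $\Lambda\in[1,B]$, $\kappa\ge1$ and an open set $\Theta_0$ such that the following hold for all $\theta\in\bbR^d$, $\bx\in\calX$ and $(w,\bZ)\in\calC$.
\begin{itemize}
\item[(a)] The numbers $d,N,M,\|w\|_1,\|\bx\|$ and $\bbE_\pi\|\theta\|^4$ are at most $B$. The norms of $\nabla U(\theta)$ and $\nabla\ell(\theta,\bx)$, and the Lipschitz constants of $\nabla\ell(\theta,\cdot)$ and $\nabla^2\ell(\theta,\cdot)$, are at most $B(1+\|\theta\|)$.
\item[(b)] $\|\nabla^j\ell(\theta,\bx)\|\le B\,j!\,\Lambda^{j/2}$ for all $j\ge2$.
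\item[(c)] $\|\nabla^2U(\theta)\|_\op\le\Lambda$ and $\|\nabla^2f(\theta)\|_\op\le\Lambda$.
\item[(d)] One of two alternatives holds. Either $\Theta_0$ is convex, $\nabla^2U\succeq(\Lambda/\kappa)I$ on $\Theta_0$ and $\nabla^2f$ is $\Lambda^{3/2}$-Lipschitz, or $\|\nabla f\|^2+\Lambda^{-1}\|\nabla^2f\|^2\le\kappa\Lambda$ on $\Theta_0$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:reg} the following hold.
\begin{itemize}
\item[(i)] For every $(w,\bZ)\in\calC$ and all integers $s\ge r\ge2$,
\[
\MMD_r\le\big(24s\sqrt\Lambda\big)^{r-1}\big(\MMD_1+B^34^{-s}\big).
\]
\item[(ii)] Let $\varepsilon,\delta\in(0,1)$ and $L=\log(BT/\delta)$, and suppose $\pi(\Theta_0^c)\le\delta B^{-10}T^{-2}$. With probability at least $1-\delta$, simultaneously for all $(w,\bZ)\in\calC$,
\[
\Big|J_T(w,\bZ)-J_T(\bX)-\tfrac12\MMD_1^2\Big|\le\varepsilon\,\MMD_1^2+\frac{C\kappa\Lambda MpL^3}{\varepsilon T}.
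\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (i)]
Let $g$ be an entry of $\nabla^jf$ with $j\ge1$. Integration by parts, together with $\nabla\calA g=\calA\nabla g-\nabla^2U\nabla g$, gives
\[
\bbE_\pi\|\nabla g\|^2=-\bbE_\pi[g\,\calA g],\qquad
\bbE_\pi(\calA g)^2=\bbE_\pi\|\nabla^2g\|^2+\bbE_\pi\ip{\nabla g}{\nabla^2U\nabla g}.
\]
There are no boundary terms, because by (a)--(c) the vector fields and integrands involved grow at most quadratically. Put $e_j=\Lambda^{-j/2}\MMD_j$. Summing over the entries and using Cauchy--Schwarz and (c),
\[
e_{j+1}^4\le e_j^2\,(e_{j+2}^2+e_{j+1}^2).
\]
Hence, whenever $e_{j+1}>0$, also $e_j>0$, and the ratios $q_j=e_{j+1}^2/e_j^2$ satisfy $q_{j+1}\ge q_j-1$. Also $e_j\le2B^2j!$ for $j\ge2$, by (a) and (b).

Fix $1\le i<r$ and suppose that $e_{i+1}>24s\,e_i$. By induction, $q_j\ge(24s)^2-s\ge(12s)^2$ for $i\le j\le i+s$. Therefore
\[
(12s)^se_{i+1}\le e_{i+1+s}\le2B^2(i+1+s)!\le2B^2(i+1)!\,(3s)^s.
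\]
So in every case $e_{i+1}\le24s\,e_i+2B^2(i+1)!\,4^{-s}$. Iterating, and using $(i+1)!\le s^i$, gives $e_r\le(24s)^{r-1}(e_1+B^24^{-s})$. Multiplying by $\Lambda^{r/2}$ proves the claim.
\end{proof}

\begin{proof}[Proof of (ii)]
First fix one candidate and a number $H\ge1$. Put $E=\kappa\Lambda H/T$, so that $E\ge1/T$.

\emph{Step 1: empirical norms.} With probability at least $1-\delta/4$ all samples lie in $\Theta_0$. Given this event they are i.i.d.\ from $\bar\pi=\pi(\cdot\,|\,\Theta_0)$. Let $V$ be $\nabla f$ or $\Lambda^{-1/2}\nabla^2f$. With conditional probability at least $1-2e^{-H}$,
\[
\big|\|V\|_T-\|V\|_{\bar\pi}\big|\le C\sqrt E .
\]
Indeed, under the first alternative of (d), $\|V\|_T$ is a $\Lambda/\sqrt T$-Lipschitz function on $\Theta_0^T$. Then (F1), applied to $\bar\pi^{\otimes T}$, bounds its deviation from its mean by $\sqrt{2E}$. The variance bound places that mean within $\sqrt E$ of the root mean square, which is $\|V\|_{\bar\pi}$. Under the second alternative, (F3) gives $|\|V\|_T^2-\|V\|_{\bar\pi}^2|\le\|V\|_{\bar\pi}\sqrt{2E}+E$, which implies the same bound.

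By (a) and (b), $\bbE_\pi\|V\|^4\le CB^{10}$. Cauchy--Schwarz and the bound on $\pi(\Theta_0^c)$ then give $|\|V\|_\pi^2-\|V\|_{\bar\pi}^2|\le C/T$. Thus
\begin{equation}\label{eq:norms}
\big|\|V\|_T-\|V\|_\pi\big|\le C\sqrt E .
\end{equation}
Combining this with part (i), for $r=2$ and $s=\lceil3L\rceil$, gives for some $C_1\ge1$
\begin{equation}\label{eq:variance}
\Lambda\|\nabla f\|_T^2+\|\nabla^2f\|_T^2\le C_1\Lambda L^2(\MMD_1^2+E).
\end{equation}

\emph{Step 2: the noise term.} This step uses a change of variables familiar from random matrix theory \citep{Johansson1998}. For $|\eta|\le1/(2\Lambda)$ the map $\theta\mapsto\theta+\eta\nabla f(\theta)$ is a diffeomorphism of $\bbR^d$, so
\[
1=\bbE_\pi\exp\big(U(\theta)-U(\theta+\eta\nabla f)+\log\det(I+\eta\nabla^2f)\big).
\]
Bound $U(\theta+\eta\nabla f)$ by Taylor's theorem and (c). Apply $\log(1+t)\ge t-t^2$, valid for $|t|\le\frac12$, to the eigenvalues of $\eta\nabla^2f$. This yields
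\[
\bbE_\pi\exp\Big(\eta\calA f-\eta^2\big(\Lambda\|\nabla f\|^2+\|\nabla^2f\|^2\big)\Big)\le1.
\]
Use this for $\pm\eta$, with $\eta=\varepsilon/(2C_1\Lambda L^2)$. By independence and Markov's inequality, with probability at least $1-2e^{-H}$,
\[
\Big|\frac1T\sum_t\calA f(\theta_t)\Big|\le\eta\big(\Lambda\|\nabla f\|_T^2+\|\nabla^2f\|_T^2\big)+\frac H{\eta T}.
\]
By \eqref{eq:variance} the right side is at most $\frac\varepsilon2\MMD_1^2+CL^2E/\varepsilon$. By \eqref{eq:norms}, $|\|\nabla f\|_T^2-\MMD_1^2|\le\varepsilon\MMD_1^2+CE/\varepsilon$. Substituting in \eqref{eq:split} proves the required inequality for this candidate, with remainder $CL^2E/\varepsilon$.

\emph{Step 3: all candidates.} With probability at least $1-\delta/4$, $\max_t\|\theta_t\|^4\le4BT/\delta$. On this event (a) and (b) show that $J_T$ and $\MMD_1^2$ are $(BT/\delta)^C$-Lipschitz on $\calC$ for the norm $\|w\|_1+\max_m\|\bz_m\|$. In this norm $\calC$ lies in a ball of radius $2B$ in $\bbR^{M(p+1)}$. So $\calC$ has a subset of size at most $\exp(CMpL)$ that approximates both functions to within $1/T$. Take $H=C'MpL$ with $C'$ large, and apply a union bound over this subset.
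\end{proof}

Some consequences deserve mention. If the training set is represented in $\calC$, then taking $\varepsilon=\frac14$ shows that every minimiser of $J_T$ satisfies
\[
\MMD_1^2\le C\kappa\Lambda MpL^3/T.
\]
No identifiability is assumed, and $T$ need not exceed the number $Mp$ of unknowns. Part (i) then shows that \textbf{matching the first derivatives of the log-likelihood also matches the higher ones, at a cost of about $\sqrt\Lambda$ per derivative}.

The second alternative in (d) needs no log-concavity. With $\Theta_0=\bbR^d$ it covers, for instance, a one-hidden-layer $\tanh$ network with fixed output weights, bounded data, and Gaussian noise and prior, although $\kappa$ may then be large.

\begin{example}[Gaussian mean location continued]
Restrict $\bz$ to a ball containing the data. Assumption \ref{ass:reg} holds with $M=1$, $p=d$, $\Lambda=N+1$, $\kappa=1$ and $\Theta_0=\bbR^d$. The bound above becomes $C(N+1)dL^3/T$, which agrees with Example \ref{ex:gauss} up to the logarithm.
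\end{example}

\section{Recovering Training Data from Generalised Linear Models}\label{sec:glm}
This section turns Theorem \ref{thm:main} into recovery of individual records and proves a matching lower bound. Limits are taken as $d\to\infty$. Constants may depend on $K$, $\psi$ and $r$ below, but not on $d$, $N$ or $T$.

\subsection{Recovering Training Data}
\begin{assumption}\label{ass:glm}
A constant $K\ge1$, a finite label set $\mathcal Y\subset\mathbb Z$ and a function $\psi$ on $\bbR\times\mathcal Y$ are fixed, and $N\le d^K$.
\begin{itemize}
\item[(a)] The prior is $\mathcal N(0,I_d)$ and $\ell(\theta,(x,y))=-\psi(\ip\theta x,y)$, where $\sum_ye^{-\psi(t,y)}=1$. The derivatives in $t$ satisfy $\psi''>0$ and $|\psi^{(j)}|\le K^jj!$ for all $j\ge1$.
\item[(b)] The inputs $x_n$ are i.i.d.\ unit vectors in $\bbR^d$. For every unit $v$, $\bbE\exp(d\ip{x_n}v^2/K)\le2$ and $\bbE\ip{x_n}v^2\ge1/(Kd)$.
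\item[(c)] The labels are drawn independently from the model at a parameter $\theta^*$, which is drawn from the prior independently of the inputs.
\end{itemize}
\end{assumption}

Logistic regression has $\psi(t,y)=\log(1+e^{-yt})$ with $y=\pm1$. It satisfies (a) by Cauchy's estimates, since $\psi'$ is bounded and holomorphic on a strip. Binomial and ordinal logistic regression satisfy (a) for the same reason. The uniform laws on the sphere and on $\{\pm d^{-1/2}\}^d$ satisfy (b). By (c) and Bayes' rule,
\begin{equation}\label{eq:bayes}
(\theta_1,\bX)\ \text{has the same law as}\ (\theta^*,\bX).
\end{equation}

The curvature of the posterior will be of order
\[
\lambda=1+N/d.
\]
Write $\bz_m=(z_m,u_m)$, with $z_m$ a unit vector and $u_m\in\mathcal Y$. The features compared by $\MMD_r$ are weighted moment tensors:
\begin{equation}\label{eq:tensor}
\nabla^rf(\theta)=\sum_n\psi^{(r)}(\ip\theta{x_n},y_n)\,x_n^{\otimes r}-\sum_mw_m\psi^{(r)}(\ip\theta{z_m},u_m)\,z_m^{\otimes r}.
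\end{equation}
The attack penalises the $\ell_1$ norm of the coefficients in the second sum.

\begin{definition}\label{def:attack}
Let $N\le M\le KN$. Let $\calC$ consist of the candidates with $w\in[0,1]^M$ and $\|\sum_mw_mz_mz_m^\top\|_\op\le6K(1+M/d)$. The score matching attack of order $r$ returns a minimiser over $\calC$ of $J_T+\gamma\Omega_T$, where
\[
\Omega_T(w,\bZ)=\frac1T\sum_{t=1}^T\sum_{m=1}^Mw_m\big|\psi^{(r)}(\ip{\theta_t}{z_m},u_m)\big|,\qquad\gamma=(1+M/d)^{1-r}(\log d)^{1-2r}.
\]
\end{definition}

A minimiser exists by compactness. The adversary needs to know $K$, and $N$ up to a constant factor, but not the law of the inputs.

\subsection{Characterisation of Reconstruction}
A tensor of order $r$ has about $d^r$ entries, so it can hold the training set only if $N\lesssim d^{r-1}$. By Theorem \ref{thm:main}, each additional order costs the attack a factor $\lambda$ in samples. The next theorem shows that the lowest order $r\ge3$ with enough room suffices, and that no attack can avoid its cost.

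\begin{theorem}\label{thm:threshold}
Let Assumption \ref{ass:glm} hold and fix an integer $r$.
\begin{itemize}
\item[(i)] Suppose that $r\ge3$, $N\log d=o(d^{r-1})$ and $d\lambda^r(\log d)^{2r+3}\le T\le d^{O(1)}$. Then the score matching attack of order $r$ has $\bbE R\to1$.
\item[(ii)] Suppose that $r\ge2$, $d^{r-2}\log d=o(N)$ and $T=o\big(d\lambda^r(\log d)^{-r}\big)$. Then every attack has $\bbE R\to0$. This remains true if the adversary knows $N$, $\theta^*$ and the law of the inputs, and returns a list of $M=e^{o(d)}$ vectors.
\end{itemize}
\end{theorem}

The upper limit on $T$ in (i) is harmless, since surplus samples can be discarded.

\begin{corollary}\label{cor:exponent}
Let $N=d^{\alpha+o(1)}$, where $\alpha>0$ and $\alpha\notin\{2,3,\dots\}$, and put
\[
\beta(\alpha)=1+(\lfloor\alpha\rfloor+2)\max(\alpha-1,0).
\]
For every $\epsilon>0$, some attack has $\bbE R\to1$ if $T\ge d^{\beta(\alpha)+\epsilon}$, and every attack with $M=e^{o(d)}$ has $\bbE R\to0$ if $T\le d^{\beta(\alpha)-\epsilon}$.
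\end{corollary}

\begin{proof}
If $\alpha\le1$ then $\lambda=d^{o(1)}$, and one takes $r=3$ in (i) and $r=2$ in (ii). Otherwise take $r=\lfloor\alpha\rfloor+2$ in both.
\end{proof}

The proof of the theorem uses two lemmas, which are proved in the Appendix. From now on $\Theta_0=\{\|\theta\|<2\sqrt d\}$.

\begin{lemma}\label{lem:regular}
With probability tending to one, $\bX$ has the following properties.
\begin{itemize}
\item[(R1)] $\|\sum_nx_nx_n^\top\|_\op\le6K\lambda$.
\item[(R2)] $\nabla^2U_\bX\succeq c\lambda I$ on $\Theta_0$.
\item[(R3)] $\pi_\bX(\Theta_0^c)\le e^{-d/4}$ and $\bbE_{\pi_\bX}\|\theta\|^4\le d^3$.
\item[(R4)] $|\ip{x_n}{x_{n'}}|\le C\sqrt{\log d/d}$ for all $n\ne n'$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:stable}
Let $r\ge3$ and $N\log d=o(d^{r-1})$. There are numbers $\zeta=\zeta_d\to0$ and a random variable $\Gamma\ge0$, depending only on the inputs and satisfying $\bbE\Gamma\le C$, with the following property. If (R4) holds and $d$ is large, then for all $a\in\bbR^N$, all $b\in\bbR^M$ and all unit vectors $z_1,\dots,z_M$,
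\[
\sum_n|a_n|(1-\rho_n)\le\|b\|_1-\|a\|_1+\Gamma\Big(\sqrt N\,\Big\|\sum_na_nx_n^{\otimes r}-\sum_mb_mz_m^{\otimes r}\Big\|+\zeta\big(\|a\|_1+\|b\|_1\big)\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(i)]
\emph{Step 1: Theorem \ref{thm:main} applies.} Suppose (R1)--(R4) hold. The training set, padded with zero weights, then belongs to $\calC$. For any candidate, the positive measure $Q=P_\bX+P_{w,\bZ}$ satisfies $\|\int xx^\top\mathrm dQ\|_\op\le C\lambda$. So $\nabla^2U$ and $\nabla^2f$ have operator norm at most $C\lambda$. For a vector $v$ and a matrix $A$,
\[
|\ip{\nabla^3f}{v\otimes A}|\le C\Big(\int\ip vx^2\,\mathrm dQ\Big)^{1/2}\Big(\int\|Ax\|^2\,\mathrm dQ\Big)^{1/2}\le C\lambda\|v\|\|A\|,
\]
so $\nabla^2f$ is $C\lambda$-Lipschitz. Also $\|\nabla^j\ell\|=|\psi^{(j)}|\le K^jj!$. Thus Assumption \ref{ass:reg} holds, with the first alternative in (d), for $p=d+1$, $\Lambda=C\lambda$, $\kappa=C$ and $B=d^C$. Take $\delta=1/d$. The condition on $\pi(\Theta_0^c)$ follows from (R3), and $L\le C\log d$.

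\emph{Step 2: the tensors match.} Let $(w,\bZ)$ be the output of the attack. For $\varepsilon=\frac14$, the remainder in Theorem \ref{thm:main}(ii) is at most $C\lambda Nd(\log d)^3/T\le C\gamma N/\log d$. Comparing the output with the training set gives, with probability tending to one,
\begin{equation}\label{eq:basic}
\tfrac14\MMD_1^2+\gamma\Omega_T(w,\bZ)\le\gamma\Omega_T(\bX)+C\gamma N/\log d.
\end{equation}
Since $\Omega_T(\bX)\le CN$, it follows that $\MMD_1^2\le C\gamma N$. Theorem \ref{thm:main}(i), with $s$ a large multiple of $\log d$, now gives
\begin{equation}\label{eq:mmdr}
\MMD_r^2\le C(\lambda\log^2d)^{r-1}\gamma N\le CN/\log d.
\end{equation}

\emph{Step 3: the penalty.} Put $\bar a(z,u)=\bbE_\pi|\psi^{(r)}(\ip\theta z,u)|$. Apply (F2) conditionally on $\bX$, once for each label, and then use \eqref{eq:bayes}. This gives
\[
\bbE\sup_{z,u}\Big|\frac1T\sum_t|\psi^{(r)}(\ip{\theta_t}z,u)|-\bar a(z,u)\Big|\le\frac CT\,\bbE\Big\|\sum_t\sigma_t\theta_t\Big\|\le C\sqrt{d/T}\to0.
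\]
Together with \eqref{eq:basic}, this shows
\begin{equation}\label{eq:mass}
\sum_mw_m\bar a(\bz_m)-\sum_n\bar a(\bx_n)\le o_\bbP(N).
\end{equation}

\emph{Step 4: the inputs match.} For each $\theta$, apply Lemma \ref{lem:stable} with $a_n$ and $b_m$ the coefficients in \eqref{eq:tensor}. The numbers $\rho_n$ and $\Gamma$ do not depend on this $\theta$. Integrating against $\pi$ and using \eqref{eq:mmdr} and \eqref{eq:mass},
\[
\sum_n\bar a(\bx_n)(1-\rho_n)\le o_\bbP(N)+\Gamma\big(\sqrt N\,\MMD_r+C\zeta N\big)=o_\bbP(N).
\]
So for every fixed $t>0$,
\[
1-R\le N^{-1}\#\{n:\bar a(\bx_n)\le t\}+o_\bbP(1).
\]
By \eqref{eq:bayes}, $G=\ip{\theta_1}{x_n}$ is standard normal. Markov's inequality, conditionally on $\bX$, gives
\[
\bbP(\bar a(\bx_n)\le t)\le2\,\bbP\big(|\psi^{(r)}(G,y_n)|\le2t\big)\le2\sum_{y\in\mathcal Y}\bbP\big(|\psi^{(r)}(G,y)|\le2t\big).
\]
The right side does not depend on $d$. Each $\psi(\cdot,y)$ is analytic, and it is not a polynomial because $\psi'$ is bounded and strictly increasing. So the zeros of $\psi^{(r)}(\cdot,y)$ are isolated, and the right side tends to zero with $t$. Since $0\le R\le1$, letting $d\to\infty$ and then $t\to0$ gives $\bbE R\to1$.
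\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(ii)]
The plan is to construct a summary of $\bX$ that has $o(Nd)$ bits and almost determines the posterior. Work conditionally on $\theta^*$, so that the records are i.i.d. Write $\bar\pi_\bX=\pi_\bX(\cdot\,|\,\Theta_0)$.

\emph{Step 1: Taylor remainders.} Let
\[
g(t,t_0,y)=\psi'(t,y)-\sum_{j=0}^{r-2}\psi^{(j+1)}(t_0,y)\frac{(t-t_0)^j}{j!},
\]
so that $|g|\le rK^r|t-t_0|^{r-1}$. Put $s=(C_2\log d/\lambda)^{1/2}$, with $C_2$ chosen in Step 3, and $b=rK^rs^{r-1}$. Let $\tilde g$ be $g$ clipped to $[-b,b]$, and define
\[
W_\bX(\theta,\vartheta)=\sum_n\tilde g(\ip\theta{x_n},\ip\vartheta{x_n},y_n)\,x_n.
\]
For fixed $\theta,\vartheta$ and a unit vector $v$, the terms of $\ip v{W_\bX}$ are independent with sub-Gaussian norm at most $Cb/\sqrt d$. So $\ip v{W_\bX}$ deviates from its mean by more than $tb\sqrt{N\log d}$ with probability at most $2\exp(-ct^2d\log d)$. The function $W_\bX$ is $d^C$-Lipschitz on $\Theta_0^2$, and $b\ge d^{-C}$. A union bound over a net of $\exp(Cd\log d)$ triples $(\theta,\vartheta,v)$ shows that, with probability tending to one uniformly in $\theta^*$,
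\begin{equation}\label{eq:remainder}
\sup_{\theta,\vartheta\in\Theta_0}\big\|W_\bX(\theta,\vartheta)-\bbE[W_\bX(\theta,\vartheta)\,|\,\theta^*]\big\|\le Cb\sqrt{N\log d}.
\end{equation}
Call $\bX$ regular if it satisfies (R2), (R3) and \eqref{eq:remainder}.

\emph{Step 2: the summary.} Let $\epsilon_0=d^{-C_3}$, with $C_3$ large, and fix a minimal $\epsilon_0$-net of $\Theta_0$. The summary $S(\bX)$ has two parts. The first is a net point $\vartheta$ nearest to the mean of $\bar\pi_\bX$. The second lists the entries of $\nabla^jU_\bX(\vartheta)$ for $1\le j\le r-1$, rounded to multiples of $\epsilon_0$. These entries are bounded by $d^C$, so $S$ takes at most $\exp(Cd^{r-1}\log d)$ values.

\emph{Step 3: equal summaries give close posteriors.} Let $\bX$ and $\bX'$ be regular with the same summary, and let $\theta\sim\bar\pi_\bX$. By (R2) and (F1), outside an event of probability $4Nd^{-cC_2}$, all $2N$ inputs $x$ of the two sets satisfy $|\ip{\theta-\vartheta}x|\le s$. No clipping then occurs. The prior cancels in $U_\bX-U_{\bX'}$, so
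\[
\nabla(U_\bX-U_{\bX'})(\theta)=\sum_{j=0}^{r-2}\frac1{j!}\nabla^{j+1}(U_\bX-U_{\bX'})(\vartheta)\big[(\theta-\vartheta)^{\otimes j}\big]+W_\bX(\theta,\vartheta)-W_{\bX'}(\theta,\vartheta).
\]
The sum has norm at most $C\epsilon_0d^r$. The conditional mean in \eqref{eq:remainder} is the same for both sets, so the last two terms differ by at most $Cb\sqrt{N\log d}$. On the exceptional event, the left side has norm at most $2KN$. Choosing $C_2$ and then $C_3$ large gives
\[
\bbE_{\bar\pi_\bX}\|\nabla U_\bX-\nabla U_{\bX'}\|^2\le CN\lambda^{1-r}(\log d)^r.
\]
The left side is the squared MMD of \eqref{eq:wynne}, with the posterior restricted to $\Theta_0$. Applying (F1) to $\bar\pi_{\bX'}$,
\begin{equation}\label{eq:kl}
\KL(\bar\pi_\bX\|\bar\pi_{\bX'})\le CN\lambda^{-r}(\log d)^r.
\end{equation}

\emph{Step 4: information.} Modify the experiment by drawing the samples from $\bar\pi_\bX$ when $\bX$ is regular, and from the prior otherwise. This changes the joint law by at most $o(1)+Te^{-d/4}=o(1)$ in total variation, so it suffices to treat the modified experiment.

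Choose one regular representative $\bX'$ for each value of $S$ attained by a regular set. Let $Q$ be the uniform mixture of $\pi_0^{\otimes T}$ and the laws $\bar\pi_{\bX'}^{\otimes T}$. The mutual information between $\bX$ and the samples is at most the expected KL divergence from their conditional law to $Q$. Keeping only the relevant component of the mixture and using \eqref{eq:kl},
\[
I(\bX;\theta_1,\dots,\theta_T\,|\,\theta^*)\le Cd^{r-1}\log d+CTN\lambda^{-r}(\log d)^r=o(Nd).
\]
Let $I_n=I(x_n;z_1,\dots,z_M\,|\,\theta^*)$, where the $z_m$ are the output of the attack. By data processing and the independence of the inputs, $\sum_nI_n=o(Nd)$.

Fix $t>0$. If $x_n$ were independent of the output, the event $\{\rho_n>t\}$ would have probability at most $2Me^{-t^2d/K}$. Data processing applied to the indicator of this event gives, for large $d$,
\[
\bbP(\rho_n>t)\le\frac{I_n+\log2}{t^2d/K-\log(2M)}.
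\]
Averaging over $n$ gives $\bbE R\le t+o(1)$, and $t$ was arbitrary.
\end{proof}

Theorem \ref{thm:threshold} makes the trade-off between features and training set size explicit. For $N\le d$, about $d$ samples are needed regardless of the size of the training set. Beyond that point, \textbf{the number of samples that can be released without allowing reconstruction grows at least as the cube of $N/d$, and the power increases each time $N$ passes a power of $d$}. At an integer $\alpha\ge2$, the exponent $\beta$ jumps from $\alpha^2$ to $\alpha^2+\alpha-1$.

Two simpler arguments miss this behaviour. Comparing the $Td$ released numbers with the $Nd$ unknowns suggests a threshold of $T\approx N$. A record-by-record argument in the style of differential privacy uses that one record changes the posterior by $O(1/\lambda)$ in KL divergence, and so stops at $T\approx d\lambda=N+d$. For $N\gg d$ the true threshold exceeds both by the factor $\lambda^{r-1}$.

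The lower bound also shows that Theorem \ref{thm:main}(ii) is sharp when there are many pseudo-points. If its remainder could be reduced by a power of $d$, then the proof of Theorem \ref{thm:threshold}(i) would work with polynomially fewer samples for non-integer $\alpha>1$. That would contradict Corollary \ref{cor:exponent}.

\begin{example}[Bayesian logistic regression]
With $N=d^{3/2}$ records, the threshold is $d^{5/2}$ samples up to logarithms, and the inputs are read from third derivatives. With $N=d^{5/2}$ records, the third derivatives have too few entries. Fourth derivatives are required, and the threshold is $d^7$.
\end{example}

\section{Conclusion and Future Directions}\label{sec:conclusion}
The MMD characterisation of the score matching attack survives the passage to finitely many posterior samples, with a remainder of the correct order. For generalised linear models this leads to an all-or-nothing threshold. It also shows that penalised score matching is, up to logarithms, as sample-efficient as any attack.

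The threshold is proved for well-specified models with sub-Gaussian inputs and exact independent samples. It concerns the inputs only, and it does not exclude weaker leaks such as membership inference. The logarithmic factors are not optimised. When $N$ is within a factor $\log d$ of $d^2,d^3,\dots$, the location of the jump is not determined.

No efficient algorithm is claimed. Decomposing random tensors of order $r$ appears to be hard beyond rank $d^{r/2}$ \citep{Wein2023}, so efficient attacks may need more samples than Theorem \ref{thm:threshold} indicates. Finding the threshold for Bayesian neural networks is also open.

\begin{thebibliography}{99}
\bibitem[Bakry et~al.(2014)]{Bakry2014} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Balle et~al.(2022)]{Balle2022} B.~Balle, G.~Cherubin and J.~Hayes. Reconstructing training data with informed adversaries. \emph{IEEE Symposium on Security and Privacy}, 2022.
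\bibitem[Boucheron et~al.(2013)]{Boucheron2013} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Cand\`es and Fernandez-Granda(2013)]{Candes2013} E.~Cand\`es and C.~Fernandez-Granda. Super-resolution from noisy data. \emph{J. Fourier Anal. Appl.}, 19, 2013.
\bibitem[Chiantini et~al.(2017)]{Chiantini2017} L.~Chiantini, G.~Ottaviani and N.~Vannieuwenhoven. On generic identifiability of symmetric tensors of subgeneric rank. \emph{Trans. Amer. Math. Soc.}, 369, 2017.
\bibitem[Dimitrakakis et~al.(2017)]{Dimitrakakis2017} C.~Dimitrakakis, B.~Nelson, Z.~Zhang, A.~Mitrokotsa and B.~Rubinstein. Differential privacy for Bayesian inference through posterior sampling. \emph{JMLR}, 18, 2017.
\bibitem[Haim et~al.(2022)]{Haim2022} N.~Haim, G.~Vardi, G.~Yehudai, O.~Shamir and M.~Irani. Reconstructing training data from trained neural networks. \emph{NeurIPS}, 2022.
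\bibitem[Huggins et~al.(2017)]{Huggins2017} J.~Huggins, R.~Adams and T.~Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. \emph{NeurIPS}, 2017.
\bibitem[Hyv\"arinen(2005)]{Hyvarinen2005} A.~Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{JMLR}, 6, 2005.
\bibitem[Iurada et~al.(2025)]{Iurada2025} L.~Iurada, S.~Bombari, T.~Tommasi and M.~Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214.
\bibitem[Johansson(1998)]{Johansson1998} K.~Johansson. On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.}, 91, 1998.
\bibitem[Koehler et~al.(2023)]{Koehler2023} F.~Koehler, A.~Heckett and A.~Risteski. Statistical efficiency of score matching: the view from isoperimetry. \emph{ICLR}, 2023.
\bibitem[Loo et~al.(2024)]{Loo2024} N.~Loo, R.~Hasani, M.~Lechner, A.~Amini and D.~Rus. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. \emph{ICLR}, 2024.
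\bibitem[Smedira et~al.(2026)]{Smedira2026} D.~Smedira, A.~Jayakumar, S.~Misra, M.~Vuffray and A.~Lokhov. Finite sample bounds for learning with score matching. arXiv:2605.14168.
\bibitem[Tansley and Cartis(2026)]{Tansley2026b} E.~Tansley and C.~Cartis. The role of weight decay in training data reconstruction from feature-learning networks. arXiv:2612.09583.
\bibitem[Tansley et~al.(2026)]{Tansley2026a} E.~Tansley, R.~Makhlouf, E.~Massart and C.~Cartis. Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519.
\bibitem[Wang et~al.(2015)]{Wang2015} Y.-X.~Wang, S.~Fienberg and A.~Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. \emph{ICML}, 2015.
\bibitem[Wang et~al.(2023)]{WangLeeLei2023} Z.~Wang, J.~Lee and Q.~Lei. Reconstructing training data from model gradient, provably. \emph{AISTATS}, 2023.
\bibitem[Wein(2023)]{Wein2023} A.~Wein. Average-case complexity of tensor decomposition for low-degree polynomials. \emph{STOC}, 2023.
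\bibitem[Wynne(2025)]{Wynne2025} G.~Wynne. On reconstructing training data from Bayesian posteriors and trained models. arXiv:2507.18372.
\bibitem[Yakovlev et~al.(2025)]{Yakovlev2025} K.~Yakovlev, A.~Markovich and N.~Puchkin. Implicit score matching meets denoising score matching: improved rates of convergence and log-density Hessian estimation. arXiv:2512.24378.
\bibitem[Yang and Barron(1999)]{Yang1999} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27, 1999.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:regular}}
Let $x$ have the law of an input. Assumption \ref{ass:glm}(b) gives, for every unit $v$ and integer $q\ge1$,
\begin{equation}\label{eq:subg}
\bbP(|\ip xv|>t)\le2e^{-t^2d/K},\qquad\bbE\ip xv^{2q}\le2\,q!\,(K/d)^q.
\end{equation}
Property (R4) follows by a union bound over pairs.

For (R1), note that $\bbE\exp(\frac dK\sum_n\ip{x_n}v^2)\le2^N$. Hence $\sum_n\ip{x_n}v^2\le K(N+3d)/d$ except with probability $e^{-3d}$. The sphere has a $\frac14$-net of size at most $9^d$, and the operator norm is at most twice the maximum over this net.

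For (R3), \eqref{eq:bayes} gives $\bbE\,\pi_\bX(\Theta_0^c)=\bbP(\chi_d^2\ge4d)\le e^{-d/2}$ and $\bbE\,\bbE_{\pi_\bX}\|\theta\|^4=d(d+2)$. Markov's inequality gives both claims.

For (R2), put $p_0=1/(64K^4)$. The Paley--Zygmund inequality and \eqref{eq:subg} give $\bbP(\ip xv^2\ge1/(2Kd))\ge4p_0$. For a large constant $t_0$, $\bbP(|\ip\theta x|>t_0)\le p_0$ for all $\theta\in\Theta_0$. So each of the sets
\[
\{x:\ip xv^2\ge1/(2Kd),\ |\ip\theta x|\le t_0\},\qquad\|v\|=1,\ \theta\in\Theta_0,
\]
has probability at least $3p_0$. Each is a fixed Boolean combination of four half-spaces, so the family has VC dimension $O(d)$. The expected uniform deviation of the empirical frequencies is therefore at most $C\sqrt{d/N}$ \citep[Chapter 13]{Boucheron2013}.

Suppose $N\ge C'd$ with $C'$ large, so that this deviation is at most $p_0$. By the bounded differences inequality, with probability at least $1-e^{-2p_0^2N}$ every one of the sets contains at least $p_0N$ inputs. Since $\psi''\ge c$ on $[-t_0,t_0]\times\mathcal Y$,
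\[
v^\top\nabla^2U(\theta)v=1+\sum_n\psi''(\ip\theta{x_n},y_n)\ip{x_n}v^2\ge1+cN/d.
\]
If instead $N<C'd$, then $\nabla^2U\succeq I$ is already enough. \qed

\section{Proof of Lemma \ref{lem:stable}}
Put $\tau=d^{-1/5}$ and $\zeta=\sqrt{Nd^{1-r}\log d}+d^{-1/20}$. Split $t^r=\phi(t)+h(t)$, where $\phi(t)$ is the $r$-th power of $t$ after clipping to $[-\tau,\tau]$. Then $h$ vanishes on $[-\tau,\tau]$, $|h(t)|\le|t|^r$ and $h(1)=1-\tau^r$.

\emph{Step 1: the far part.} Since $r\ge3$, $|\phi(t)|\le\min(|t|^r,\tau t^2)$. By \eqref{eq:subg}, for every unit $z$ and integer $q\ge2$,
\[
\bbE|\phi(\ip xz)|^q\le2\tau^{q-2}(r+q-2)!\,(K/d)^{r+q-2}\le C\,q!\,d^{-r}(2K\tau/d)^{q-2}.
\]
So (F3) applies to $\sum_n\sigma_n\phi(\ip{x_n}z)$, with variance parameter $CNd^{-r}$ and scale parameter $2K\tau/d$. This sum is $rN$-Lipschitz in $z$, so a net of $\exp(Cd\log d)$ unit vectors approximates it to within $\tau$. Taking a union bound and integrating the tail,
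\begin{equation}\label{eq:far}
\bbE\sup_{\|z\|=1}\Big|\sum_n\sigma_n\phi(\ip{x_n}z)\Big|\le C\big(\sqrt{Nd^{1-r}\log d}+\tau\log d\big)\le C\zeta.
\end{equation}

\emph{Step 2: the near part.} For a finitely supported signed measure $\nu$ on the sphere, with total variation norm $\|\nu\|_1$, define
\[
D_\nu=\int z^{\otimes r}\,\mathrm d\nu(z),\qquad h_\nu(x)=\int h(\ip xz)\,\mathrm d\nu(z),\qquad[\nu]=\sqrt N\|D_\nu\|+\zeta\|\nu\|_1.
\]
Let $\Gamma_0=\sup_{[\nu]\le1}\sum_n|h_\nu(x_n)|$. The class $\{[\nu]\le1\}$ does not depend on the data, so (F2) gives
\[
\bbE\Gamma_0\le N\sup_{[\nu]\le1}\bbE|h_\nu(x)|+4\,\bbE\sup_{[\nu]\le1}\Big|\sum_n\sigma_nh_\nu(x_n)\Big|.
\]
By \eqref{eq:subg}, the first term is at most $2N\zeta^{-1}e^{-\tau^2d/K}=o(1)$. For the second term, write $h_\nu(x)=\ip{D_\nu}{x^{\otimes r}}-\int\phi(\ip xz)\,\mathrm d\nu(z)$. By \eqref{eq:far}, the expected supremum is at most
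\[
N^{-1/2}\,\bbE\Big\|\sum_n\sigma_nx_n^{\otimes r}\Big\|+\zeta^{-1}C\zeta\le1+C.
\]
Hence $\bbE\Gamma_0\le C$. By homogeneity,
\begin{equation}\label{eq:near}
\sum_n|h_\nu(x_n)|\le\Gamma_0[\nu]
\end{equation}
for every $\nu$, including measures chosen after seeing the data.

\emph{Step 3: one pseudo-point cannot serve many inputs.} Let $\mu=C\sqrt{\log d/d}$ be the bound in (R4), so that $\mu=o(\tau^2)$. For a unit $z$, let $\mathcal I=\{n:|\ip{x_n}z|>\tau\}$. Gershgorin's theorem, applied to the Gram matrix of these inputs, gives
\[
|\mathcal I|\tau^2\le\sum_{n\in\mathcal I}\ip{x_n}z^2\le1+|\mathcal I|\mu.
\]
So $|\mathcal I|\le1/(\tau^2-\mu)$ and, for large $d$,
\begin{equation}\label{eq:bessel}
\sum_{n\in\mathcal I}\ip{x_n}z^2\le1+\frac\mu{\tau^2-\mu}\le1+\zeta.
\end{equation}

\emph{Step 4: conclusion.} Take $\nu=\sum_na_n\delta_{x_n}-\sum_mb_m\delta_{z_m}$ and put
\[
s_n=\sum_m|b_m|\ip{x_n}{z_m}^2\,\mathbf 1\{|\ip{x_n}{z_m}|>\tau\}.
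\]
By (R4), $h_\nu(x_n)=(1-\tau^r)a_n-\sum_mb_mh(\ip{x_n}{z_m})$. Since $r\ge3$, this implies
\[
|a_n|\le\tau^r|a_n|+|h_\nu(x_n)|+\rho_ns_n.
\]
Multiply by $2-\rho_n$, use $\rho_n(2-\rho_n)\le1$, and sum over $n$. By \eqref{eq:bessel}, $\sum_ns_n\le(1+\zeta)\|b\|_1$. Together with \eqref{eq:near} this gives
\[
\|a\|_1+\sum_n|a_n|(1-\rho_n)\le2\tau^r\|a\|_1+2\Gamma_0[\nu]+(1+\zeta)\|b\|_1.
\]
Finally, $2\tau^r\le\zeta$ for large $d$ and $\|\nu\|_1\le\|a\|_1+\|b\|_1$. The lemma therefore holds with $\Gamma=2\Gamma_0+1$. \qed

\end{document}
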